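# Limits of blind identification of under-determined mixtures from a few sensors at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

The algebraic algorithm of Comon and Rajih identifies a mixing matrix two rows at a time, after which the partial results must be associated. We determine how far this strategy can go for real mixtures of $N$ independent non-Gaussian sources on $P$ sensors. For $2\le k<P$, the distributions of all sub-arrays of $k$ sensors determine every mixing matrix with pairwise non-collinear columns if and only if $N<2^{k-1}$ ($k$ odd) or $N<3\cdot2^{k-2}$ ($k$ even). We then turn to random matrices with independent columns of regular density, such as Gaussian matrices, with $P\ge3$ fixed and $N$ large. When the unordered ratios of all pairs of rows are known with relative accuracy $\sigma$, the association has a threshold at $\sigma=N^{-(P+1)/(P-1)}$. Well below it, a polynomial-time algorithm recovers all but a vanishing fraction of the columns. Well above it, any algorithm resolves only a vanishing fraction. The exponent is obtained for every connected family of sub-arrays of equal size.

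*Keywords:* Blind identification; Under-determined mixtures; Characteristic function; Data association; Lower bounds

## 1. Introduction

A linear mixture is *under-determined* when it has more sources, $N$, than sensors, $P$. If the sources are independent and non-Gaussian, the joint distribution of the sensors still determines the mixing matrix, up to the scale and order of its columns [4,5]. See [6] for the extension to one Gaussian source, and [7] for lower bounds on the sample size.

Following Taleb [3], Comon and Rajih [1] obtain an algebraic solution, ALGECAF, from the second characteristic function (c.f.) of two sensors $i,j$. It returns the $N$ ratios $A_{in}/A_{jn}$ as roots of a polynomial, hence in no particular order. With more than two sensors, the roots coming from different pairs have to be associated [2]. In [1] this step is set aside because of its cost. We ask when it is possible at all, and what is gained by processing $k$ sensors at a time. The same question arises when sensors are never all recorded together, as in causal discovery from overlapping data sets [8].

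Our first answer concerns arbitrary matrices and exact distributions (Theorem 4). The closest earlier result is that a nonzero signed measure whose marginals on fewer than $t$ coordinates vanish has at least $2^t$ atoms [9,10]. We use its proof by halving. Here, however, columns have no scale, and may merge or vanish on a sub-array. The exact answer turns out to depend on the parity of $k$.

Our second answer concerns random matrices and noisy lists of roots (Theorem 5). In logarithmic coordinates, this is the recovery of a point set from unordered projections. Worst-case uniqueness and stability for that problem are studied in [11–13]. The consistency test we use is classical for time delays [14]. So is the count of false solutions, or ghosts, in particle imaging [15], where average-case guarantees are also known [16].

A count of ghosts does not bound what other algorithms can do, since they may exploit the fact that each root is used exactly once. The main point of Theorem 5 is a matching lower bound for all estimators. For two lists, thresholds of this kind are known in database alignment and are given by a mutual information [17]. Our exponent has the form of the multivariate mutual information of [18,19]. To our knowledge, neither theorem has appeared before.

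## 2. Assumptions and notation

The observation is
$$x=As+w, \tag{1}$$
where $A$ is a real $P\times N$ matrix with columns $a_n$, and $w$ is a Gaussian noise, possibly zero, independent of $s$. We use the following hypotheses:

**H1** the columns of $A$ are nonzero and pairwise non-collinear;

**H2** the sources $s_n$ are independent and non-Gaussian (constants count as Gaussian);

**H3** (Section 4 only) the columns are i.i.d., and the vector $\xi=(\log|A_{p1}|)_{p\le P}$ has a density bounded by $C_0e^{-c_0\|\xi\|_1}$, with $c_0>0$.

Hypothesis H3 holds for i.i.d. standard Gaussian entries. We assume nothing on the moments of the sources or on the rank of $A$.

A *sub-array* is a set $I$ of $k$ sensors, with $2\le k<P$, and $a_I$ is the restriction of a vector $a$ to $I$. Two matrices are *essentially equal* if they differ by the scale and order of their columns.

Let $\rho_n(v)=\log|E\,e^{\jmath vs_n}|$ be the real part of the second c.f. of $s_n$. It is even, and continuous near $0$. With $R$ the covariance of $w$, we have near the origin
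$$\log|E\,e^{\jmath u^{\mathsf T}x}|=\sum_{n=1}^N\rho_n(a_n^{\mathsf T}u)-\tfrac12u^{\mathsf T}Ru. \tag{2}$$

Two classical facts are needed [4, Ch. 1].

**F1** Let $c_1,\dots,c_m$ be nonzero, pairwise non-collinear vectors, and let $g_1,\dots,g_m$ be continuous near $0$. If $\sum_j g_j(c_j^{\mathsf T}u)$ is a polynomial near the origin, then each $g_j$ is a polynomial near $0$.

**F2** If $y$ is a nonempty finite sum of independent non-Gaussian variables, then $\log|E\,e^{\jmath vy}|$ is not a polynomial in any neighborhood of $0$.

Fact F2 follows from the theorems of Marcinkiewicz and Cramér, applied to the difference of two independent copies of $y$.

## 3. Exact distributions: a bound on the number of sources

Define
$$N_k=\begin{cases}2^{k-1},&k\text{ odd},\\ 3\cdot2^{k-2},&k\text{ even}.\end{cases}$$

### 3.1. Description of the examples

Take a product of $k+1$ two-element sets, and split its vertices into the two parity classes. Once any one coordinate is deleted, each class lists the remaining product exactly once. Hence the two classes, used as mixing matrices with i.i.d. sources, give the same distribution on every sub-array of $k$ sensors.

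**Example 1.** The product $\{1,2\}\times\{1,3\}\times\{1,5\}$ yields
$$A=\begin{pmatrix}1&2&2&1\\1&3&1&3\\1&1&5&5\end{pmatrix},\qquad B=\begin{pmatrix}2&1&1&2\\1&3&1&3\\1&1&5&5\end{pmatrix}.$$
Every pair of rows has four distinct ratios. Moreover, $A$ has Kruskal rank 3 and $N\le3P-3$, as required of the mixing matrix in [1, Theorem 8]. Yet with i.i.d. sources, no pair of sensors distinguishes $A$ from $B$.

Symmetric sources allow smaller examples. Recall that a BPSK source is uniform on $\{-1,1\}$.

**Example 2.** Let $P=k+1$, let $\varepsilon$ range over $\{-1,1\}^k$, and put $\chi(\varepsilon)=\prod_i\varepsilon_i$.

For odd $k$, let $A$ have the columns $(1,\varepsilon)$ with $\chi(\varepsilon)=1$, and $B$ those with $\chi(\varepsilon)=-1$. All sources are BPSK. Deleting a row other than the first leaves the same columns in both matrices. Deleting the first leaves opposite columns, since $\chi(-\varepsilon)=-\chi(\varepsilon)$. In both cases the distributions agree.

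For even $k$, use the parity classes of $\{0,1\}\times\{-1,1\}^k$ with BPSK sources. The columns $(0,\varepsilon)$ and $(0,-\varepsilon)$ lie in the same class. Merge them into one column, whose source is the sum of two independent BPSK variables. This leaves $2^{k-1}+2^{k-2}$ columns.

In both cases, $A$ and $B$ have $N_k$ columns, satisfy H1, and have no column direction in common. They have full rank, because their rows are orthogonal before merging.

### 3.2. Identifiability

Let $f$ be a finitely supported function from $\mathbb R^P$ to a vector space. Call $f$ *$t$-null* if it sums to zero on every set obtained by fixing the values of fewer than $t$ coordinates. In particular, 1-null means that its total sum is zero.

**Lemma 3.** *Let $f\ne0$ be $t$-null, with $t\ge1$. Its restriction to a level set of any coordinate is $(t-1)$-null. Its support contains $2^{t-1}$ disjoint nonempty sets on each of which $f$ sums to zero.*

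**Proof.** The first claim and the case $t=1$ follow from the definition. If $t\ge2$, the support has at least two points, so some coordinate takes at least two values on it. Apply induction to two of its level sets. $\square$

**Theorem 4.** *Let $2\le k<P$.*

(i) *Assume H1, H2 and $N<N_k$. Let another model (1) satisfy H1 and H2, with matrix $B$ and any finite number of sources. If the two models have the same distribution on every sub-array of $k$ sensors, then $A$ and $B$ are essentially equal.*

(ii) *For every $N\ge N_k$, this conclusion fails for some pair of noiseless models with $N$ bounded sources each. Both matrices can be taken of rank $P$ if $N\ge N_k+P-k-1$.*

**Proof.** For (ii), complete Example 2 with $P-k-1$ zero rows. Then append the same $N-N_k$ generic columns to both matrices, with BPSK sources.

For (i), we work in the vector space of germs of continuous functions at $0$, modulo polynomials. Let $\rho'_m$ be the functions in (2) for the second model. For $a\neq0$, let $F(a)$ be the class of
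$$v\mapsto\rho_n(\mu v)-\rho'_m(\mu'v),$$
where $a_n=\mu a$ and $b_m=\mu'a$ are the columns of $A$ and $B$ collinear with $a$. A term is omitted when there is no such column. Note that $F(-a)=F(a)$.

Let $\mathcal S$ be the finite set of lines through the origin on which $F\ne0$. By F2, it contains every direction that belongs to only one of the two matrices. We suppose that $\mathcal S$ is nonempty and derive a contradiction.

Subtract the two equations (2) for $u$ supported on a sub-array $I$, and group the terms whose restrictions to $I$ are collinear. By F1,
$$\sum_{a:\ a_I=c}F(a)=0\qquad\text{for every nonzero }c\in\mathbb R^I. \tag{3}$$

Let $F_p$ be the restriction of $F$ to the vectors whose $p$th entry is 1. Any set of fewer than $k$ coordinates lies, together with $p$, in some sub-array. Hence (3) shows that $F_p$ is $k$-null.

By F2, a nonempty finite subset of the support of $F$ with zero sum must contain a vector collinear with a column of $A$. Lemma 3 therefore gives:

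$(*)$ *If a finite restriction of $F$ is nonzero and $t$-null, with $t\ge1$, then its support contains at least $2^{t-1}$ vectors collinear with columns of $A$.*

Some $F_p$ is nonzero, so $N\ge2^{k-1}$. This settles odd $k$. From now on $k$ is even and $N<3\cdot2^{k-2}$. We write $a(i)$ for the $i$th entry of $a$.

*Step 1: each coordinate vanishes on all lines of $\mathcal S$ or on none.* Suppose that $a(i)=0$ and $a(p)\ne0$ on some line of $\mathcal S$. The restriction of $F_p$ to $a(i)=0$ is nonzero and $(k-1)$-null. So $A$ has at least $2^{k-2}$ columns whose $i$th entry is zero. If $F_i\ne0$, it also has $2^{k-1}$ columns whose $i$th entry is not zero, which is too many. Call *active* the coordinates that vanish on no line of $\mathcal S$.

*Step 2: for active $i$ and $p$, the ratio $a(i)/a(p)$ takes at most two values on $\mathcal S$.* Indeed, by $(*)$ applied to the level sets of $a(i)$ in the support of $F_p$, each value accounts for at least $2^{k-2}$ columns of $A$.

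*Step 3: two such values are opposite.* Fix an active $p$, and let $T$ be the support of $F_p$. Rescale the sensors so that every active coordinate takes the value 1 somewhere on $T$. This preserves (3). Suppose that coordinate $i$ takes the values $1$ and $\tau\ne1$, on the sets $T_1$ and $T_2$.

We claim that some coordinate $j$ is non-constant on both $T_1$ and $T_2$. Suppose not, and take a set $J$ of fewer than $k$ coordinates. Remove from $J$ those that are constant on $T_1$, which does not change the partition of $T_1$ defined by $J$. The remaining ones are constant on $T_2$, so $T_2$ lies in a single cell. Since $k\ge2$, the sum of $F$ over $T_2$ is zero. Thus the sums over the cells of $T_1$ equal the corresponding sums over $T$, and vanish.

So the restriction of $F$ to $T_1$ is $k$-null, and likewise for $T_2$. By $(*)$, $N\ge2^k$, which proves the claim.

Let $1$ and $\tau'$ be the values of coordinate $j$. The ratio $a(i)/a(j)$ takes the values $1,\tau,1/\tau',\tau/\tau'$. Step 2 forces $1/\tau'=\tau$, and then $\tau^2\in\{1,\tau\}$. Hence $\tau=-1$.

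*Step 4: parity.* All active entries of the vectors of $T$ are now $\pm1$. Thus $T\cup(-T)$ consists of all vectors in the support of $F$ for which some active entry is $\pm1$. By (3),
$$\sum_{a\in T\cup(-T)}F(a)\prod_{i\in J}a(i)=0$$
for every set $J$ of at most $k$ active coordinates. The same holds for $|J|=k+1$, because $F$ is even and $k+1$ is odd.

These monomials span all functions of any $k+1$ coordinates on $T\cup(-T)$. So the restriction of $F$ to this set is $(k+2)$-null. Each line is represented twice, and $(*)$ gives $2N\ge2^{k+1}$. This is a contradiction. $\square$

**Table 1.** Largest number of sources for which sub-arrays of $k<P$ sensors always suffice.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $N$ | 2 | 3 | 11 | 15 | 47 | 63 | 191 |

In particular, for $k=2$ or $3$ there are full-rank counterexamples of every under-determined size $k<P<N$. On the other hand, $\lfloor\log_2N\rfloor+2$ sensors at a time always suffice, however large the array.

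## 4. Noisy lists: a threshold on the accuracy

The preceding examples rely on exact coincidences between entries. For random matrices, the obstacle is the accuracy of the partial results.

### 4.1. Description of the algorithm

A *design* $\mathcal D$ is a family of $M$ sub-arrays of size $k$ that covers all sensors and is connected as a hypergraph. Each sub-array delivers an unordered list of $N$ restricted columns, each known up to a factor in a group $\Lambda$. We treat two cases together.

- $\delta=1$: here $\Lambda=\mathbb R\setminus\{0\}$. Only directions are known. For $k=2$, this is the output of ALGECAF.
- $\delta=0$: here $\Lambda=\{-1,1\}$. Amplitudes are known as well. For noiseless mixtures of i.i.d. symmetric sources of known law, such a list determines the whole distribution of the sub-array.

For vectors with nonzero entries, relative errors are measured by
$$\Delta_I(a,b)=\inf_{\mu\in\Lambda}\max_{p\in I}\left|\log\frac{\mu\,a(p)}{b(p)}\right|,$$
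where a negative ratio contributes $+\infty$. We write $\Delta$ when the maximum runs over all sensors. The lists have *accuracy $\sigma$* if each can be ordered so that its $n$th entry is within $\Delta_I$-distance $\sigma$ of $a_n$.

For an estimate $\hat A$ with $N$ columns, let $S(\ell)$ be the expected fraction of columns of $A$ that lie within $\Delta$-distance $\ell$ of some column of $\hat A$. Put
$$d=P-\delta,\qquad\kappa=k-\delta.$$
Columns modulo $\Lambda$ have $d$ degrees of freedom, so their spacing is of order $N^{-1/d}$. Resolving a column means locating it within a distance $\ell$ such that $N\ell^d\to0$.

A *grid column* of step $\sigma$ is the class modulo $\Lambda$ of a vector with entries in $\pm e^{\sigma\mathbb Z}$. Rounding the log-moduli of $a_n$ gives a grid column $q_n$ with $\Delta(a_n,q_n)\le\sigma/2$.

**Association algorithm**

1. Find the *candidates*: the grid columns that are, for every $I\in\mathcal D$, within $\Delta_I$-distance $2\sigma$ of an entry of the list of $I$.
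2. Select greedily a maximal family of candidates whose mutual distances exceed $12P\sigma$.
3. Return $N$ of the selected candidates, completed arbitrarily if there are fewer.

Some connected covering subfamily of $\mathcal D$ has at most $P-1$ members. A choice of one entry in each of their lists leaves boundedly many grid columns to test. The running time is thus polynomial in $N$ for fixed $P$.

### 4.2. Identifiability

If a subfamily $\mathcal F\subset\mathcal D$ covers $v$ sensors, forming $b$ connected components, put $r(\mathcal F)=v-\delta b$. This is the number of degrees of freedom of a column that $\mathcal F$ observes. We have $r(\mathcal D)=d$, and $r(\mathcal F)\ge\kappa$ for nonempty $\mathcal F$. Define
$$\beta=\min\frac{r(\mathcal F_1)+\dots+r(\mathcal F_m)-d}{m-1}, \tag{4}$$
where the minimum runs over the partitions of $\mathcal D$ into $m\ge2$ nonempty classes. The partition into singletons shows that
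$$\beta\le\frac{M\kappa-d}{M-1}<\kappa<d. \tag{5}$$

**Theorem 5.** *Fix $P$, $\delta$, a design $\mathcal D$, and a column distribution satisfying H3. Let $N\to\infty$, with $\sigma=\sigma_N\in(0,1]$.*

(i) *If $N\sigma^\beta\to0$, the association algorithm achieves $S(13P\sigma)\to1$, for any lists of accuracy $\sigma$.*

(ii) *If $N\sigma^\beta\to\infty$ and $N\ell^d\to0$, every estimator based on the lists has $S(\ell)\to0$. This holds under each of the following error models:*

 (a) *the lists are those of $A$ rounded on the grid of step $\min(\sigma,N^{-1/\kappa})$, and so have accuracy $\sigma$;*

 (b) *every coordinate of every list entry is multiplied by $e^{\sigma g}$, with independent standard Gaussian variables $g$.*

Below, $C$ and $c$ denote positive constants that do not depend on $N$, $\sigma$ or $\ell$. Put $\theta=N\sigma^\beta$. By (4), every partition of $\mathcal D$ into $m\ge1$ classes satisfies
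$$\sigma^{-d}\prod_{j=1}^m\big(N\sigma^{r(\mathcal F_j)}\big)\le N\theta^{m-1}, \tag{6}$$
with equality for a minimizing partition.

Say that a grid column $z$ has *type* $(\mathcal F_1,\dots,\mathcal F_m)$ if there are distinct indices $n_1,\dots,n_m$ such that $\Delta_I(z,a_{n_j})\le3\sigma$ for all $j$ and all $I\in\mathcal F_j$.

**Lemma 6.** *The expected number of grid columns of a given type with $m$ classes is at most $CN\theta^{m-1}$.*

**Proof.** There are at most $N^m$ choices of indices, and the corresponding columns are independent. Multiply the $m$ probabilities given by Lemma 9(a) of the Appendix, and sum over $z$ with Lemma 9(b). The result is at most $C$ times the left side of (6). $\square$

**Proof of Theorem 5(i).** We may assume $\theta\le1$. Every candidate has at least one type. Call it a *ghost* if it does not have the one-class type. By Lemma 6, the number $G$ of ghosts satisfies $E\,G\le CN\theta$.

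Any other candidate is within $3\sigma$ of one and the same column on all sub-arrays of $\mathcal D$. By connectedness, it is within $\Delta$-distance $6P\sigma$ of that column. So at most $N$ such candidates are selected, and step 3 discards at most $G$ candidates.

Every $q_n$ is a candidate. By maximality, every $a_n$ is within $13P\sigma$ of a selected candidate. Call a column *isolated* if no other lies within $26P\sigma$ of it. Each discarded candidate causes the loss of at most one isolated column. By Lemma 9(a), a given column fails to be isolated with probability at most $CN\sigma^d\le C\theta$. Hence $S(13P\sigma)\ge1-C\theta$. $\square$

### 4.3. Lower bound

We show that a true column remains almost as uncertain, given the data, as a uniform choice among all grid columns compatible with them. Few of those lie close to it. Entropy is denoted by $h$ and mutual information by $\mathcal I$, with natural logarithms.

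**Proof of Theorem 5(ii).** Replace $\sigma$ by $\min(\sigma,N^{-1/\kappa})$. This does not change model (a). In model (b) it can only help the estimator, which may add noise of its own. By (5) we still have $\theta\to\infty$, and now
$$N\sigma^\kappa\le1,\qquad N\sigma^d\to0. \tag{7}$$
Enlarging $\ell$ if necessary and taking $N$ large, we may assume $\sigma\le\ell\le1$ and $\theta\ge1$.

Fix a partition $\mathcal F_1,\dots,\mathcal F_m$ attaining (4), and put
$$r_j=r(\mathcal F_j),\qquad L=\log(1/\sigma),\qquad\lambda=\theta^{m-1}.$$
For a grid column $z$, let $\pi_j(z)$ be the collection of the classes of $z_I$ modulo $\Lambda$, for $I\in\mathcal F_j$. Let $Y_j$ be the multiset $\{\pi_j(q_n):n\le N\}$.

We give the estimator the data $W$, made of $Y=(Y_1,\dots,Y_m)$, the lists $Z$ of model (b), and its own independent randomness. This covers both models, since $Y$ determines the lists of model (a).

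*Step 1: the information in the data.* The multiset $Y_j$ is described by the multiplicity of each value $y$ of $\pi_j$. This multiplicity has mean $\mu_y=N\Pr\{\pi_j(q_1)=y\}$, which is at most $C$ by Lemma 9(a) and (7).

Among nonnegative integer variables of mean $\mu$, the geometric one has the largest entropy, namely
$$(1+\mu)\log(1+\mu)-\mu\log\mu\le\mu(1+\mu)-\mu\log\mu.$$
Summing over $y$ and using Lemma 9(d), we get
$$h(Y_j)\le N\big(h(\pi_j(q_1))-\log N+C\big)\le N(r_jL-\log N+C). \tag{8}$$

Let $Q_Y$ be the distribution that $Z$ would have if the Gaussian errors were applied to the rounded matrix. It depends on $A$ only through $Y$. Rounding moves each of the $MkN$ Gaussian means by at most $\sigma/2$. Forgetting order and scale cannot increase the Kullback–Leibler divergence. Hence
$$\mathcal I(A;Z\mid Y)\le E\,\mathrm{KL}\big(\mathrm{law}(Z\mid A)\,\|\,Q_Y\big)\le MkN/8. \tag{9}$$

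*Step 2: the uncertainty on one column.* The $q_n$ are independent and play symmetric roles, so that
$$N\,\mathcal I(q_1;W)\le\mathcal I(q_1,\dots,q_N;W)\le h(Y)+\mathcal I(A;Z\mid Y).$$
Also $h(q_1)\ge dL-C$, by Lemma 9(a). With (8), (9) and the equality case of (6), this gives
$$h(q_1\mid W)\ge dL-\sum_{j=1}^m(r_jL-\log N)-C=\log(N\lambda)-C. \tag{10}$$

*Step 3: compatible columns.* Call a grid column $z$ *compatible* if $\pi_j(z)\in Y_j$ for every $j$. In particular, $q_1$ is compatible. Let $U$ be the number of compatible columns, and $V$ the number of those within $4\ell$ of $q_1$.

For a compatible $z$, choose for each $j$ an index $n$ with $\pi_j(z)=\pi_j(q_n)$. Merge the classes $\mathcal F_j$ that receive the same index. This gives $z$ a type $(\mathcal G_1,\dots,\mathcal G_{m'})$ with $m'\le m$. By Lemma 6,
$$E\,U\le CN\lambda. \tag{11}$$

To bound $E\,V$, condition on $a_1$ and fix the type. For a given $z$, a class $\mathcal G_i$ is matched by some index other than 1 with probability at most $CN\sigma^{r(\mathcal G_i)}$. These bounds multiply, since the indices are distinct. The possible $z$ are counted by Lemma 9(c). There are three cases.

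- Index 1 is not used. There are at most $C(\ell/\sigma)^d$ possible $z$. By (6), they contribute at most $CN\ell^d\lambda$.
- Index 1 is used by a class of rank $r<d$. There are at most $C(\ell/\sigma)^{d-r}$ possible $z$. By (6), they contribute at most $C\ell^{d-r}\lambda\le C\ell\lambda$.
- Index 1 is used by a class of rank $d$. There are at most $C$ possible $z$, and they contribute at most $C$.

Therefore
$$E\,V\le C\lambda\eta,\qquad\text{where }\ \eta=N\ell^d+\ell+1/\lambda\to0. \tag{12}$$

*Step 4: conclusion.* Let $J$ be the index of the first column of $\hat A$ within $\ell$ of $a_1$, with $J=0$ if there is none. By symmetry, $\Pr\{J\ne0\}=S$, where $S=S(\ell)$. Thus $h(J)\le\log2+S\log N$.

If $J=0$, then $q_1$ is one of the $U$ compatible columns. If $J\ne0$, it is one of the compatible columns within $2\ell$ of $\hat a_J$. This last set is determined by $(W,J)$ and has at most $V$ elements. Hence
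$$h(q_1\mid W)\le\log2+S\log N+E[1_{J\ne0}\log V]+E[1_{J=0}\log U].$$

Apply $\log t\le\log t_0+t/t_0$, taking for $t_0$ the bounds in (11) and (12). We obtain
$$\begin{aligned}h(q_1\mid W)&\le S\log(N\lambda\eta)+(1-S)\log(N\lambda)+C\\&=\log(N\lambda)-S\log(1/\eta)+C.\end{aligned}$$
Comparison with (10) yields $S\le C/\log(1/\eta)$ for large $N$. This tends to zero. $\square$

### 4.4. Value of the exponent

**Corollary 7.** *If all $M=\binom Pk$ sub-arrays are used, then $\beta=(M\kappa-d)/(M-1)$. For pairs of sensors, the threshold of Theorem 5 is therefore*
$$\sigma=N^{-\frac{P+1}{P-1}}\ \text{ with ratios only},\qquad\sigma=N^{-\frac{P+1}{2P}}\ \text{ with amplitudes}.$$

**Proof.** A family of rank $r$ has at most $g(r)=\binom{r+\delta}k$ members. This is clear for $\delta=0$. For $\delta=1$, choose one sensor in each component and identify these sensors with each other. The members of the family become distinct $k$-subsets of a set of size $r+1$.

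The sequence $g$ is convex, with $g(\kappa)=1$ and $g(d)=M$. So every nonempty family satisfies
$$r(\mathcal F)\ge\kappa+(|\mathcal F|-1)\frac{d-\kappa}{M-1}.$$
Summing over the $m$ classes of a partition gives
$$\sum_jr(\mathcal F_j)-d\ge(m-1)\frac{M\kappa-d}{M-1}.$$
Hence the first inequality in (5) is an equality. $\square$

**Example 8.** Take $\delta=1$, and use only the pairs that contain one of the first $D$ sensors, with $2\le D<P$. Put $g(r)=\sum_{i=1}^r\min(i,D)$. Each sensor has at most $D$ neighbors of smaller index, so a connected family of rank $r$ has at most $g(r)$ members. Since $g$ is convex and $g(0)=0$, it is superadditive, and the same bound holds for all families.

The preceding proof applies with $M=g(P-1)<DP$, and gives $\beta=(M-P+1)/(M-1)$. By (5), no design of $M$ pairs has a better exponent. With two reference sensors, the threshold is $N^{-2}$ for every $P$.

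## 5. Concluding remarks

Three conclusions follow for identification by sub-arrays:

(i) for arbitrary mixtures under H1 and H2, the largest number of sources that $k<P$ sensors at a time can always handle is exactly $N_k-1$;

(ii) for random mixtures under H3 with $P\ge3$ fixed, associating the roots returned by ALGECAF on all pairs requires an accuracy of order $N^{-(P+1)/(P-1)}$, whatever the computing power;

(iii) in the same setting, a plain consistency test attains the best exponent for every design, so the exponent can be improved only by changing the data, for instance through amplitudes or larger sub-arrays.

Theorem 5 does not describe the window in which $N\sigma^\beta$ is of order one, nor the threshold for recovering every single column. Growing $P$, complex mixtures, and sub-arrays made of linear combinations of sensors are not covered.

## Appendix A. Counting on the grid

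For a vector $z$ with nonzero entries, put $\|z\|_I=\Delta_I(|z|,\mathbf 1)$, where $|z|$ is the vector of moduli. For $\mathcal F\subset\mathcal D$, let $\pi_{\mathcal F}(z)$ be the collection of the classes of $z_I$ modulo $\Lambda$, for $I\in\mathcal F$.

**Lemma 9.** *Assume H3. Let $0<\sigma\le1$, let $\mathcal F\subset\mathcal D$ be nonempty of rank $r$, and let $K>0$ be fixed.*

(a) *For every $z$,*
$$\Pr\{\Delta_I(a_1,z)\le K\sigma\text{ for all }I\in\mathcal F\}\le C\sigma^r\exp\Big(-c\max_{I\in\mathcal F}\|z\|_I\Big).$$

(b) *The sum of $\exp(-c\max_{I\in\mathcal D}\|z\|_I)$ over all grid columns is at most $C\sigma^{-d}$.*

(c) *Let $q$ be a grid column and $\ell\ge\sigma$. At most $C(\ell/\sigma)^d$ grid columns $z$ satisfy $\Delta(z,q)\le4\ell$. At most $C(\ell/\sigma)^{d-r}$ of them also satisfy $\pi_{\mathcal F}(z)=\pi_{\mathcal F}(q)$.*

(d) *$h(\pi_{\mathcal F}(q_1))\le r\log(1/\sigma)+C$.*

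**Proof.** We attach $r$ *observed coordinates* to $\mathcal F$. If $\delta=0$, they are the log-moduli $\xi_p$ of the covered sensors. If $\delta=1$, call *root* the smallest sensor of each component. The observed coordinates are then the differences $\xi_p-\xi_{\mathrm{root}(p)}$, for the covered sensors $p$ that are not roots. In both cases, $\pi_{\mathcal F}$ determines the observed coordinates, and is determined by them and the signs.

(a) The event confines each observed coordinate to an interval of length $C\sigma$. It also forces $\|\xi\|_1\ge\|z\|_I-K\sigma$ for every $I\in\mathcal F$. Bound the density by
$$C_0e^{-c_0\|\xi\|_1/2}\prod_pe^{-c_0|\xi_p|/2}.$$
The first exponential gives the stated decay. Integrating the product over the $r$ confined variables, and then over the others, gives $C\sigma^r$.

(b) Up to signs, a grid column is described by the integers $j_p=\xi_p/\sigma$, normalized by $j_1=0$ if $\delta=1$. There are $d$ free integers. By connectedness, $\sigma|j_p|\le2P\max_{I\in\mathcal D}\|z\|_I$. The sum is thus bounded by a constant times a product of $d$ geometric series, each at most $C/\sigma$.

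(c) Each of the $d$ free integers takes at most $C\ell/\sigma$ values. Fixing the observed coordinates determines $r$ of them from the others.

(d) The observed coordinates of $q_1$, divided by $\sigma$, are integers with mean absolute value at most $C/\sigma$. By the geometric bound of Section 4.3, each has entropy at most $\log(1/\sigma)+C$. The signs of the entries add at most $P\log2$. $\square$
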